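# A short proof of the Central Limit Theorem for Latin hypercube sampling with dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latin hypercube sampling with dependence (LHSD) stratifies the marginals of a sample by means of its ranks. [Packham and Schmidt (2009)] showed that the bivariate LHSD estimator is asymptotically Normal if the copula has continuous partial derivatives and the integrand is right-continuous and of bounded variation in the sense of Hardy-Krause. Their proof rests on weak convergence of the empirical copula process. We give a short, self-contained proof of this theorem, including the formula for the limit variance, that uses no empirical process theory. The main step is a conditional mean and variance calculation for a sum of Bernoulli variables. Smoothness of the copula is required on the open unit square only.

**Keywords:** Monte Carlo simulation, Latin hypercube sampling, Central Limit Theorem, rank statistics, copula

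**JEL classification:** C14, C15, C63

## 1. Introduction

The error of a simulation estimator is usually assessed through a Central Limit Theorem. For standard Monte Carlo simulation such a theorem is immediate, because the samples are independent. In *Latin hypercube sampling with dependence (LHSD)*, each coordinate of each sample is moved to a stratum determined by its rank, so that every term of the estimator depends on the whole sample. We show that, in the bivariate case, an elementary estimate reduces the problem to the independent one.

Latin hypercube sampling goes back to [McKay *et al.* (1979)]. Its limit variance was found by [Stein (1987)], who also suggested the version with dependence, and its asymptotic normality by [Owen (1992)]. The analysis of LHSD is due to [Packham and Schmidt (2009)].

Let $U=(U^1,U^2)$ have uniform marginals and copula $C$, and let $V_{1,n},\dots,V_{n,n}$ be the LHSD sample built from $n$ independent copies of $U$. Suppose that $C$ has continuous partial derivatives and that $g:[0,1]^2\to\mathbb R$ is right-continuous and of bounded variation in the sense of Hardy-Krause. Theorem 10 of [Packham and Schmidt (2009)] states that

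$$\frac1{\sqrt n}\sum_{i=1}^n\big(g(V_{i,n})-\mathbb Eg(U)\big)\xrightarrow{\mathcal L}\mathrm N(0,\sigma^2_{\mathrm{LHSD}}),$$

with an explicit limit variance. This is the result we prove.

All proofs of it known to us pass through a functional limit theorem. The original one invokes Theorem 6 of [Fermanian *et al.* (2004)], which is built on Donsker's theorem in two dimensions and the functional delta method. The multivariate extension of [Aistleitner *et al.* (2012)] also starts from weak convergence of the empirical copula process. The shortest route in the literature appears to be the direct proof of that convergence by [Segers (2012), Proposition 3.1], followed by integration by parts as in [Radulović *et al.* (2017)]. It avoids the delta method, but still needs asymptotic equicontinuity of the bivariate empirical process and the uniform Bahadur-Kiefer theorem.

The proof given here needs none of these results. Up to additive terms, $g$ is a mixture of indicators of quadrants, so a bound in mean for one quadrant at a time is enough. When one coordinate is stratified, about $\sqrt n$ samples cross the corresponding side of the quadrant, all in the same direction. Which samples cross is determined by that coordinate alone. After conditioning on it, their contribution lies, with high probability, between two sums of independent Bernoulli variables, whose means are given by a partial derivative of $C$. The only limit theorems of probability used are the weak law of large numbers and the classical Central Limit Theorem. In exchange, we obtain no statement that is uniform over quadrants.

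Several ingredients are borrowed. The reduction to quadrants is the integration by parts of [Fermanian *et al.* (2004)], and the linear term is the one in the representation of the empirical copula of [Stute (1984)]. Direct decompositions of rank statistics with discontinuous scores go back to [Ruymgaart (1974)], who allows finitely many jumps and covers the case of a single quadrant. Conditioning on one coordinate is the basic device for induced order statistics, see [Bhattacharya (1974)]. The use of monotonicity in place of a maximal inequality is in the spirit of the proof of the Bahadur representation by [Ghosh (1971)]. That smoothness up to the boundary can be dispensed with is known from [Segers (2012)], and integral norms replace the uniform norm, within empirical process theory, in [Bücher *et al.* (2014)]. Our contribution is the elementary argument for Proposition 4, whose bounds can be integrated directly against $\mathrm dg$.

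Section 2 fixes notation and collects three basic facts. Section 3 treats quadrants, and Section 4 deduces the Central Limit Theorem.

## 2. Preliminaries

### 2.1. *Latin hypercube sampling with dependence*

Let $U_i=(U_i^1,U_i^2)$, $i\ge1$, be independent copies of $U$. Ties within a coordinate have probability zero and are ignored. Let $r^j_{i,n}$ be the rank of $U_i^j$ among $U_1^j,\dots,U_n^j$. The LHSD sample $V_{i,n}=(V^1_{i,n},V^2_{i,n})$ is defined by

$$V^j_{i,n}:=\frac{r^j_{i,n}-1+\eta^j_{i,n}}{n},\qquad i=1,\dots,n,\quad j=1,2,$$

where the $\eta^j_{i,n}$ are arbitrary random variables with values in $[0,1]$. They may depend on the sample and on each other.

**Lemma 1.** *Let $j\in\{1,2\}$.*

(i) *For $u\in(0,1]$, the sets $\{i:V^j_{i,n}<u\}$ and $\{i:r^j_{i,n}<nu\}$ differ by at most one index, and the size of each is within $1$ of $nu$.*

(ii) *If $h:[0,1]\to\mathbb R$ has variation at most $K$, then $\big|\sum_{i=1}^n h(V^j_{i,n})-n\int_0^1h(x)\,\mathrm dx\big|\le K$.*

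**Proof.** The sample of rank $k$ is placed in the stratum $[(k-1)/n,k/n]$. Hence both sets in (i) contain the indices of rank below $\lceil nu\rceil$, and neither contains an index of rank above $\lceil nu\rceil$. For (ii), a value of $h$ on a stratum differs from the average of $h$ over that stratum by at most the variation of $h$ there. Now sum over the strata. □

### 2.2. *Partial derivatives of the copula*

Throughout, $C$ is assumed to have continuous partial derivatives $\partial_1C,\partial_2C$ on $(0,1)^2$. They take values in $[0,1]$, since a copula is nondecreasing and 1-Lipschitz in each argument.

On the upper edges of the square, $C(u,1)=u$ and $C(1,v)=v$ give $\partial_1C(u,1)=\partial_2C(1,v)=1$. For $u,v<1$, the derivatives $\partial_1C(1,v)$ and $\partial_2C(u,1)$ may be assigned any measurable values in $[0,1]$, as they will only multiply terms that vanish almost surely.

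**Lemma 2.** *For $s,t\in(0,1)$, almost surely,*

$$\mathbf P(U^2<t\mid U^1)=\partial_1C(U^1,t),\qquad \mathbf P(U^1<s\mid U^2)=\partial_2C(s,U^2).$$

**Proof.** For $0<\alpha<\beta<1$ we have $\mathbf P(\alpha<U^1\le\beta,\,U^2<t)=C(\beta,t)-C(\alpha,t)=\int_\alpha^\beta\partial_1C(x,t)\,\mathrm dx$. The second claim is symmetric. □

### 2.3. *Functions of bounded variation*

**Definition 3.** *A function $g:[0,1]^2\to\mathbb R$ is of* bounded variation (in the sense of Hardy-Krause) *if there is a constant $K$ that bounds the variations of $g(\cdot,1)$ and $g(1,\cdot)$, and also bounds, for every rectangular grid, the sum of the absolute rectangle increments of $g$ over its cells.*

If $g$ is of bounded variation and right-continuous in each argument, then $g(x,y)=\nu([0,x]\times[0,y])$ for a unique finite signed Borel measure $\nu$, see [Aistleitner and Dick (2015), Theorem 3]. This is the Lebesgue-Stieltjes measure $\mathrm dg$ in terms of which $\sigma^2_{\mathrm{LHSD}}$ is defined. We write $|\mathrm dg|$ for its variation measure, and take all integrals with respect to $\mathrm dg$ or $|\mathrm dg|$ over $(0,1]^2$. Computing the measure of $(x,1]\times(y,1]$ gives

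$$g(x,y)=g(x,1)+g(1,y)-g(1,1)+\iint\mathbf 1_{\{x<u,\,y<v\}}\,\mathrm dg(u,v),\qquad x,y\in[0,1].\tag{1}$$

## 3. Linearisation of the LHSD estimator for quadrants

For $(u,v)\in(0,1]^2$ define functions on $[0,1]^2$ by

$$I_{u,v}(x,y):=\mathbf 1_{\{x<u,\,y<v\}}-C(u,v),\qquad \psi_{u,v}:=I_{u,v}-\partial_1C(u,v)\,I_{u,1}-\partial_2C(u,v)\,I_{1,v}.\tag{2}$$

Then $|\psi_{u,v}|\le3$ and $\mathbb E\psi_{u,v}(U)=0$. We compare the centred number of LHSD samples in a quadrant with a sum of independent terms, setting

$$R_n(u,v):=\sum_{i=1}^nI_{u,v}(V_{i,n})-\sum_{i=1}^n\psi_{u,v}(U_i).$$

**Proposition 4.** *Let $C$ have continuous partial derivatives on $(0,1)^2$. Then, for every $(u,v)\in(0,1]^2$,*

$$\frac{\mathbb E|R_n(u,v)|}{\sqrt n}\le6\quad\text{for all }n,\qquad\text{and}\qquad\frac{\mathbb E|R_n(u,v)|}{\sqrt n}\longrightarrow0\quad\text{as }n\to\infty.$$

**Proof.** If $u=1$ or $v=1$, then $\psi_{u,v}(U_i)=0$ almost surely, and $|R_n(u,v)|\le2$ by Lemma 1(i). So let $u,v<1$. Put $p:=\partial_1C(u,v)$, $q:=\partial_2C(u,v)$ and

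$$a_i:=\mathbf 1_{\{r^1_{i,n}<nu\}},\quad b_i:=\mathbf 1_{\{r^2_{i,n}<nv\}},\quad x_i(s):=\mathbf 1_{\{U_i^1<s\}},\quad y_i(t):=\mathbf 1_{\{U^2_i<t\}},$$

with $x_i:=x_i(u)$ and $y_i:=y_i(v)$. Multiplying out shows that, almost surely,

$$a_ib_i-C(u,v)-\psi_{u,v}(U_i)=(a_i-x_i)(b_i-p)+(b_i-y_i)(x_i-q)+p(a_i-u)+q(b_i-v).$$

Sum over $i$. By Lemma 1(i), the left-hand side sums to within $2$ of $R_n(u,v)$, and each of the last two terms sums to at most $1$ in absolute value. Hence

$$|R_n(u,v)|\le|T|+|T'|+4,\qquad T:=\sum_i(a_i-x_i)(b_i-p),\quad T':=\sum_i(b_i-y_i)(x_i-q).\tag{3}$$

*Step 1: Counting.* The sets $\{i:a_i=1\}$ and $\{i:x_i=1\}$ are initial segments of the same ordering, so one contains the other. Thus $a_i-x_i$ has constant sign on $D:=\{i:a_i\ne x_i\}$, and

$$N:=\#D=\Big|\sum_ia_i-\sum_ix_i\Big|,\qquad|T|=\Big|\sum_{i\in D}(b_i-p)\Big|\le N.$$

Here $\sum_ia_i$ is a constant within $1$ of $nu$, and $\sum_ix_i$ is binomial with mean $nu$. Therefore $\mathbb EN^2\le1+n/4$. Since $N\le1$ for $n=1$, we have $\mathbb EN^2\le n$ for all $n$, and so $\mathbb E|T|\le\sqrt n$. In the same way $\mathbb E|T'|\le\sqrt n$, and the first claim follows from (3).

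*Step 2: Bracketing.* Fix $\varepsilon>0$ such that the square $[u-\varepsilon,u+\varepsilon]\times[v-\varepsilon,v+\varepsilon]$ lies in $(0,1)^2$. Let $\delta(\varepsilon)$ be the larger of the maxima of $|\partial_1C-p|$ and $|\partial_2C-q|$ on this square. Let $G$ be the event that

$$x_i(u-\varepsilon)\le a_i\le x_i(u+\varepsilon)\quad\text{and}\quad y_i(v-\varepsilon)\le b_i\le y_i(v+\varepsilon)\qquad\text{for all }i\le n.$$

Each of these four inequalities compares two initial segments of one ordering, so it holds for all $i$ as soon as it holds for the sums over $i$. By the weak law of large numbers, $\mathbf P(G^c)\to0$. Put

$$D_\varepsilon:=\{i\in D:|U_i^1-u|\le\varepsilon\},\qquad S(t):=\sum_{i\in D_\varepsilon}\big(y_i(t)-p\big).$$

On $G$ we have $D=D_\varepsilon$, and $\sum_{i\in D}(b_i-p)$ lies between $S(v-\varepsilon)$ and $S(v+\varepsilon)$. Consequently

$$|T|\le|S(v-\varepsilon)|+|S(v+\varepsilon)|+N\mathbf 1_{G^c}.\tag{4}$$

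*Step 3: Conditioning.* Let $t=v\pm\varepsilon$ and condition on $U_1^1,\dots,U_n^1$. This fixes $D_\varepsilon$ and $N$. By Lemma 2, the $y_i(t)$ are then independent Bernoulli variables with means $\partial_1C(U_i^1,t)$, and for $i\in D_\varepsilon$ these means are within $\delta(\varepsilon)$ of $p$. So $S(t)$ has conditional mean at most $\delta(\varepsilon)N$ in absolute value, and conditional variance at most $N$. Since $\mathbb EN^2\le n$,

$$\mathbb E|S(t)|\le\mathbb E\big(\delta(\varepsilon)N+\sqrt N\big)\le\delta(\varepsilon)\sqrt n+n^{1/4}.$$

Inserting this in (4), and applying the Cauchy-Schwarz inequality to the last term, gives

$$\frac{\mathbb E|T|}{\sqrt n}\le2\delta(\varepsilon)+2n^{-1/4}+\sqrt{\mathbf P(G^c)}.\tag{5}$$

The same bound holds for $T'$. Indeed, exchange the two coordinates and let $x_i$ take the place of $b_i$: Steps 2 and 3 used only the bracketing of $b_i$, and $x_i(u-\varepsilon)\le x_i\le x_i(u+\varepsilon)$ always holds. By (3), $\limsup_n\mathbb E|R_n(u,v)|/\sqrt n\le4\delta(\varepsilon)$. Finally, $\delta(\varepsilon)\to0$ as $\varepsilon\to0$ by continuity of the partial derivatives. □

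**Remark 5.** The proof also yields a rate. For $n\varepsilon\ge2$, Chebyshev's inequality gives $\mathbf P(G^c)\le4/(n\varepsilon^2)$. If the partial derivatives are Lipschitz near a point $(u,v)\in(0,1)^2$, then $\varepsilon=n^{-1/4}$ in (5) shows that $\mathbb E|R_n(u,v)|/\sqrt n=O(n^{-1/4})$ at that point.

## 4. Central Limit Theorem for LHSD

It remains to integrate Proposition 4 with respect to $\mathrm dg$.

**Theorem 6 (Central Limit Theorem for LHSD).** *Let $C$ have continuous partial derivatives on $(0,1)^2$, and let $g:[0,1]^2\to\mathbb R$ be right-continuous and of bounded variation. Then, for any choice of the $\eta^j_{i,n}$,*

$$\frac1{\sqrt n}\sum_{i=1}^n\big(g(V^1_{i,n},V^2_{i,n})-\mathbb Eg(U^1,U^2)\big)\xrightarrow{\mathcal L}\mathrm N(0,\sigma^2_{\mathrm{LHSD}}).$$

*Writing $p,q$ for the partial derivatives $\partial_1C,\partial_2C$ at $(u,v)$, and $p',q'$ for those at $(u',v')$, the limit variance is*

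$$\begin{aligned}\sigma^2_{\mathrm{LHSD}}=\iiiint\Big\{&C(u\wedge u',v\wedge v')-C(u,v)C(u',v')\\
&+p'\big(C(u,v)u'-C(u\wedge u',v)\big)+p\big(C(u',v')u-C(u\wedge u',v')\big)\\
&+q'\big(C(u,v)v'-C(u,v\wedge v')\big)+q\big(C(u',v')v-C(u',v\wedge v')\big)\\
&+pp'(u\wedge u'-uu')+qq'(v\wedge v'-vv')\\
&+pq'\big(C(u,v')-uv'\big)+p'q\big(C(u',v)-u'v\big)\Big\}\,\mathrm dg(u,v)\,\mathrm dg(u',v').\end{aligned}\tag{6}$$

**Proof.** Put $\Psi(x,y):=\iint\psi_{u,v}(x,y)\,\mathrm dg(u,v)$. This function is bounded, and $\mathbb E\Psi(U)=0$ by Fubini's Theorem. Evaluate Equation (1) at $V_{i,n}$, subtract the expectation of (1) at $U$, and sum over $i$. This gives

$$\sum_{i=1}^n\big(g(V_{i,n})-\mathbb Eg(U)\big)=\sum_{i=1}^n\Psi(U_i)+\iint R_n(u,v)\,\mathrm dg(u,v)+M_n,$$

where $M_n$ collects the contributions of $g(\cdot,1)$ and $g(1,\cdot)$. By Lemma 1(ii), $|M_n|\le2K$. By Proposition 4 and Dominated Convergence,

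$$\frac1{\sqrt n}\,\mathbb E\Big|\iint R_n(u,v)\,\mathrm dg(u,v)\Big|\le\iint\frac{\mathbb E|R_n(u,v)|}{\sqrt n}\,|\mathrm dg|(u,v)\longrightarrow0.$$

So, after division by $\sqrt n$, the last two terms tend to zero in mean. The $\Psi(U_i)$ are i.i.d., and the classical Central Limit Theorem and Slutsky's Lemma give a centred Normal limit with variance

$$\mathbb E\Psi(U)^2=\iiiint\mathbb E\big(\psi_{u,v}(U)\,\psi_{u',v'}(U)\big)\,\mathrm dg(u,v)\,\mathrm dg(u',v').$$

Expand the product using (2) and

$$\mathbb E\big(I_{u,v}(U)\,I_{u',v'}(U)\big)=C(u\wedge u',v\wedge v')-C(u,v)C(u',v').$$

The nine resulting terms are those of (6). □

**Remark 7.** Equation (6) is Equation (7) of [Packham and Schmidt (2009)], so Theorem 6 contains their Theorem 10. As only the open square is involved, it applies to the Normal copula with any correlation $\rho\in(-1,1)$. For $\rho\ne0$, the partial derivatives of this copula are not continuous on the closed square, see [Segers (2012), Section 1].

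**Example 8.** For the independence copula, $\psi_{u,v}(x,y)=(\mathbf 1_{\{x<u\}}-u)(\mathbf 1_{\{y<v\}}-v)$ for $x,y<1$. By Equation (1), for such $x,y$,

$$\Psi(x,y)=g(x,y)-\int_0^1g(x,t)\,\mathrm dt-\int_0^1g(s,y)\,\mathrm ds+\mathbb Eg(U).$$

Thus $\sigma^2_{\mathrm{LHSD}}$ is the variance of the non-additive part of $g$, in agreement with [Stein (1987)] and [Owen (1992)].
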